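# Sparse Causal Discovery over Clusters with Latent Confounding Can Require Almost Every Cluster-Level Independence Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery over clusters uses conditional independence tests on whole groups of variables, partly in order to perform fewer tests. We determine how far this saving can be pushed in the worst case when latent confounding is allowed. On $n$ clusters there are $T_n=\binom n2 2^{n-2}$ elementary tests. Suppose that every cluster has five variables and at most $d$ neighbors, where $d<n$ exceeds an absolute constant. We show that any error-free algorithm using cluster-level tests needs $(1-O(\log d/d))\,T_n$ of them to identify the cluster Markov equivalence class. On the same instances, $n^{O(d)}$ variable-level tests suffice. The skeleton alone is cheaper. We give an algorithm that finds a skeleton with $m$ edges using $(m+O(n))2^{n-2}$ tests. For degree $d$ this is optimal, including the leading constant, when $d\to\infty$ and $d=o(n)$. An exponential lower bound already holds for clusters of two variables and degree six.

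## 1 Introduction

Constraint-based causal discovery recovers an equivalence class of causal diagrams from conditional independence tests [12]. Over individual variables, sparsity keeps the number of tests small even under latent confounding. If the maximal ancestral graph (MAG) on $N$ variables has degree at most $k$, then FCI+ learns its equivalence class with $O(N^{2(k+2)})$ tests [5].

Cluster DAGs describe causal relations between prespecified groups of variables [1]. Anand et al. developed discovery algorithms for them: CLOC for Markovian systems [2], and LC-CLOC for systems with latent confounding [3]. LC-CLOC tests only whole clusters, and in the experiments of [3] it uses far fewer tests than FCI. Its first step, however, may try all $2^{n-2}$ conditioning sets for each pair of clusters. It is natural to expect that sparsity allows a much shorter search, as it does for FCI.

Prior work shows that faithfulness over variables need not pass to groups [10], and that its failures can be non-local [14]. The closest lower bounds we know concern individual variables. Zhang, Shiragur and Uhler [15] and Franquesa Monés, Zhang and Uhler [6] prove bounds exponential in the largest undirected clique of the essential graph, by deleting an edge of that clique. We use the same adversary argument, but their bounds do not grow with $n$ at bounded degree. Harviainen, Parviainen and Sharma [7] show that all tests may be needed if the oracle can make an error. Our oracle is exact and our graphs are sparse.

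The source of the difficulty is the *always-connecting* triplet introduced in [3]. Let a cluster $\mathbf Z=\{z_1,z_2\}$ carry the paths $x\leftarrow z_1\to y$ and $x\leftrightarrow z_2\leftrightarrow y$. Then $x$ and $y$ are dependent whether or not we condition on $\mathbf Z$. If the two paths instead lead to different destinations, $\mathbf Z$ acts as a switch: conditioning on it redirects a dependence without blocking it. A sparse network of switches can stay connected under most conditioning sets. We show that such a network can hide a single extra independence almost anywhere.

**Summary of Contributions.** All results count calls to an exact independence oracle and assume an admissible partition.

1. In Section 2, we give a sufficient condition for deleting exactly one dependence from a cluster-level model (Theorem 2.3).
2. In Section 3, we show that for clusters of size five and degree $d\ge d_0$, a $1-O(\log d/d)$ fraction of all elementary tests is needed to identify the equivalence class. About half are needed just to decide whether one given cluster must cause some other cluster (Theorem 3.4).
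3. In Section 4, we give a replacement for the skeleton step of LC-CLOC. It is optimal up to a constant factor for $d_0\le d\le n/2$, and asymptotically optimal when $d\to\infty$ and $d=o(n)$ (Corollary 4.2).
4. In Section 5, we show that exponential cost begins at clusters of size two (Theorem 5.1).

Proofs are in Appendix A. They use the setting of [3] but none of its theorems.

### 1.1 Preliminaries

**Notation.** Lowercase letters denote variables, boldface letters denote clusters, and $\mathcal S$ denotes a set of clusters. A *clustered ADMG* is an acyclic directed mixed graph with an admissible partition $\mathcal C$ of its variables into $n$ clusters. *Admissible* means that the clusters have a *causal order*, in which every directed edge between two clusters points to the later one.

**Separation.** A walk may repeat vertices and edges. It is *open* given $\mathcal S$ if every interior occurrence of a collider lies in a cluster of $\mathcal S$, and no interior occurrence of a non-collider does. We use the standard walk form of d-separation [8]: clusters $\mathbf X,\mathbf Y\notin\mathcal S$ are separated by $\mathcal S$ if and only if no open walk joins a variable of $\mathbf X$ to a variable of $\mathbf Y$.

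There are $T_n=\binom n2 2^{n-2}$ *elementary statements* $(\mathbf X,\mathbf Y\mid\mathcal S)$. We write $\mathrm{Dep}(G)$ for the set of those in which separation fails in $G$.

**Targets.** Two clustered ADMGs on the same partition are *cluster Markov equivalent* if they have the same $\mathrm{Dep}$. This is the equivalence that an αC-PAG is designed to represent [3, Definitions 3.7 and 3.11].

The *skeleton* joins two clusters when no set of clusters separates them. It is the output of Step 1 of LC-CLOC, and it contains every adjacency of the cluster DAG. The *degree* of $G$ is the maximum degree of its skeleton. A cluster $\mathbf Z$ is a *definite cause* if, in every equivalent clustered ADMG, some variable of $\mathbf Z$ has a child outside $\mathbf Z$.

**Tests.** A *cluster-level test* takes three disjoint sets of clusters and reports whether the third separates the first two. It reports separation exactly when all the corresponding elementary statements are separations, so $T_n$ tests determine everything. Every ADMG has a faithful linear Gaussian distribution [12], so these answers are those of a perfect independence test on some distribution.

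Let $\mathfrak G(n,d,b)$ be the class of clustered ADMGs of degree at most $d$ with $n$ clusters of $b$ variables each. Smaller clusters can be padded with isolated variables. Algorithms may be adaptive and randomized, and may know $n$, $d$ and $b$. An algorithm has *error* $\varepsilon<1/2$ if it is correct with probability at least $1-\varepsilon$ on every member of the class.

## 2 Hidden Separators: Deleting a Single Dependence

A test cannot be skipped if some other model differs from the true one in that answer alone. In this section, we construct such models.

**Definition 2.1 (Probe).** *A probe is a singleton cluster $\{x\}$ such that all edges at $x$ are bidirected and any two neighbors of $x$ are joined by a bidirected edge.*

**Definition 2.2 (Monitoring).** *In a clustered ADMG $B$, a probe $\mathbf X=\{x\}\notin\mathcal S$ monitors $\mathcal S$ if there is a causal order ending with $\mathbf R\prec\mathbf X$, for some cluster $\mathbf R$, such that:*

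1. *$\mathbf R\in\mathcal S$, and $\mathbf R$ contains a neighbor $\rho$ of $x$.*
2. *For each cluster $\mathbf A\notin\{\mathbf R,\mathbf X\}$, there is a walk $\omega_{\mathbf A}$ from a variable of $\mathbf A$ to $x$ that is open given $\mathcal S$ and has at least two edges. Its first edge has an arrowhead at its second vertex $w_{\mathbf A}$, and all its interior vertices lie in clusters later than $\mathbf A$.*

**Theorem 2.3 (Deletion of one dependence).** *Let $\mathbf X,\mathbf Y$ be distinct probes of a clustered ADMG $B$, and let $\mathbf X$ monitor $\mathcal S^*\subseteq\mathcal C\setminus\{\mathbf X,\mathbf Y\}$. Then $\sigma=(\mathbf X,\mathbf Y\mid\mathcal S^*)$ belongs to $\mathrm{Dep}(B)$, and there is a clustered ADMG $G_\sigma$ with*
$$\mathrm{Dep}(G_\sigma)=\mathrm{Dep}(B)\setminus\{\sigma\}.$$
*A cluster with $b$ variables in $B$ has at most $2b+1$ variables in $G_\sigma$.*

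The construction takes two copies of $B$, with $\mathbf X$ in one and $\mathbf Y$ in the other. Every other cluster supplies a bridge between the copies. The bridge opens exactly when the conditioning set disagrees with $\mathcal S^*$ on that cluster. Monitoring ensures that the bridge of the *last* disagreeing cluster can be reached from $\mathbf X$. All other clusters have variables in both copies, so tests between other pairs cannot detect the bridges.

**Example 1.** Let $B$ be the path $x\leftrightarrow v_1\leftrightarrow\dots\leftrightarrow v_k\leftrightarrow y$ with a leaf $u_j\leftrightarrow v_j$ for each $j$, and let all clusters be singletons. Order $y$ and the leaves first, followed by $v_k,\dots,v_1,x$. Then $\{x\}$ monitors each of the $2^k$ sets consisting of all the $v_j$ and any of the leaves. If clusters may have three variables, verifying the model of this tree therefore takes at least $2^k$ tests.

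## 3 Lower Bounds for Sparse Cluster Graphs

In Example 1, the monitored sets are an exponentially small fraction of all sets. We now construct a sparse graph in which most clusters are probes and every probe monitors most sets. A track of switches carries walks to one of three exits, and an expander carries them from the exits to the probe.

There is a constant $0<c\le1$ with the following property. For every $\nu\ge2$, some graph on $\nu$ vertices has maximum degree at most four, and each set of $k\le\nu/2$ of its vertices has at least $ck$ outside neighbors. Random 4-regular graphs give this for large $\nu$ [4], and paths cover the finitely many remaining values. We call these graphs *expanders*.

Let $d_0$ be a sufficiently large absolute constant. For $d_0\le d<n$, put
$$r=\lceil c^{-1}\log_2(64d)\rceil,\qquad q=d-8r-7,$$
$$N=\Big\lceil\frac{n-3r}{q+r+7}\Big\rceil,\qquad M=7N,\qquad P=n-3r-N(r+7).$$
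Then $P\le Nq$, and
$$q=\big(1-O(\log d/d)\big)d,\qquad P=\big(1-O(\log d/d)\big)n. \tag{1}$$

**Definition 3.1 (The graph $B_{n,d}$).** *Take an expander $H$ on $N+3$ vertices, consisting of sites $1,\dots,N$ and three exits. Site $i$ has position $7i-6$, and the exits have positions $M+1,M+2,M+3$. The $n$ clusters are:*

- *track clusters $\mathbf L_j=\{p_j,c_j\}$ at positions $j=1,\dots,M$;*
- *$r$ singleton relays at each vertex of $H$;*
- *$P$ singleton probes, assigned to the sites by filling one site at a time up to $q$ probes.*

*Relays and probes have the position of their vertex of $H$. Let $K_j=\{p_j,c_j\}$ for $j\le M$, and let $K_j$ be the set of relays at position $j$ for $j>M$. The edges are:*

- **(E1)** *For $j\le M$: $p_j\to v$ for all $v\in K_{j+1}$, and $c_j\leftrightarrow v$ for all $v\in K_{j+3}$.*
- **(E2)** *At the position of each site or exit, all variables at that position are pairwise joined by bidirected edges.*
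- **(E3)** *Any two relays at adjacent vertices of $H$ are joined by a bidirected edge.*

Only the $p_j$ have children. Any order that lists the track by position, and before all exit relays, is causal. The probes satisfy Definition 2.1 by (E2).

**Lemma 3.2 (Sparsity).** *$B_{n,d}$ has degree at most $d$.*

Given $\mathcal S$, call a vertex of $H$ *active* if one of its relays is in $\mathcal S$. Call $\mathcal S$ *good for site $i$* if site $i$ and the three exits lie in one component of the subgraph of active vertices.

**Lemma 3.3 (Most sets are monitored).** *A probe $\mathbf X$ at site $i$ monitors every set $\mathcal S\not\ni\mathbf X$ that is good for $i$. If each relay is put in $\mathcal S$ independently with probability $1/2$, then $\mathcal S$ is good for $i$ with probability at least $1-4/d$.*

**Theorem 3.4 (Almost every test is needed).** *There are absolute constants $d_0$ and $\kappa$ such that the following holds for $d_0\le d<n$, with $\delta=\kappa\log d/d\le1/4$. Consider an algorithm that uses cluster-level tests and has error $\varepsilon$ on $\mathfrak G(n,d,5)$. Its expected number of tests on the padded graph $B_{n,d}$ is at least:*

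1. *$(1-2\varepsilon)(1-\delta)\,T_n$, if it identifies the cluster Markov equivalence class, or just the set of definite causes;*
2. *$(1-2\varepsilon)(1-\delta)\,T_n/2$, if it decides whether one specified cluster, chosen among the probes of $B_{n,d}$, is a definite cause;*
3. *$(1-2\varepsilon)(1-\delta-d/n)\,dn\,2^{n-3}$, if it identifies the skeleton.*

*These bounds remain true under the additional promise that the MAG over all $5n$ variables has degree at most $\kappa d$.*

Under that promise, FCI+ determines every separation, and hence all of these targets, with $n^{O(d)}$ variable-level tests [5]. For fixed $d\ge d_0$, restricting tests to whole clusters thus raises the cost of identifying the equivalence class from polynomial to $\Theta(n^22^n)$.

## 4 An Algorithm for Skeleton Discovery over Clusters with Latent Confounding

Theorem 3.4 charges about $2^{n-2}$ tests for each edge of the skeleton. We show that all non-adjacent pairs together can be handled for the price of $O(n)$ further edges.

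An inclusion-minimal separator contains no cluster later than both of the clusters it separates (Lemma A.1). Knowing the last $t$ clusters of a causal order would therefore shrink most searches by a factor of $2^t$. Algorithm 1 keeps a family $\mathfrak T$ of candidates for these $t$ clusters and updates it as in the halving algorithm of online learning [9]. Ancestral information also guides the search for separators in [5, 6].

Relative to the current $\mathfrak T$, a cluster is *heavy* if it belongs to more than $|\mathfrak T|/8$ members of $\mathfrak T$. A set of clusters is *likely* if it is disjoint from at least $|\mathfrak T|/2$ members.

**Algorithm 1: Deferred skeleton search**

**Input:** a cluster-level oracle for a clustered ADMG. **Output:** its skeleton.

1. Mark all pairs of clusters as pending.
2. For $t=\lceil\log_2n\rceil,\dots,1$, initialize $\mathfrak T$ to all $t$-subsets of $\mathcal C$. While some pending pair $\{\mathbf X,\mathbf Y\}$ contains no heavy cluster:
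   - (a) Test subsets of $\mathcal C\setminus\{\mathbf X,\mathbf Y\}$ until one separates the pair. Try the likely sets first, then the others by increasing size.
   - (b) Declare the pair adjacent if and only if no separator was found. It is no longer pending.
   - (c) If a separator $\mathcal S$ was found and is not likely, delete every member of $\mathfrak T$ that meets $\mathcal S$ and contains neither $\mathbf X$ nor $\mathbf Y$.
3. Decide the remaining pending pairs by exhaustive search.

**Theorem 4.1 (Correctness and cost).** *For every clustered ADMG, with any cluster sizes, Algorithm 1 returns the skeleton. If the skeleton has $m$ edges, it uses at most $(m+O(n))\,2^{n-2}$ elementary tests.*

The algorithm needs no bound on $m$ or on the degree. Since $m\le dn/2$, Theorems 3.4 and 4.1 give the following.

**Corollary 4.2.** *Let $b\ge5$ and $d_0\le d\le n/2$. The optimal worst-case number of cluster-level tests for learning the skeleton without error on $\mathfrak G(n,d,b)$ is $\Theta(dn2^n)$. If $d\to\infty$ and $d=o(n)$, it is $(1+o(1))\,dn\,2^{n-3}$.*

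Latent confounding is essential to this cost. In a Markovian system, two non-adjacent clusters are separated by the parent clusters of the later one, so $n^{d+O(1)}$ tests find the skeleton.

## 5 Clusters of Two Variables

When all clusters are singletons, FCI+ uses $n^{O(d)}$ tests. This guarantee fails at the next cluster size.

**Theorem 5.1.** *Let $6\le d<n$. An algorithm that uses cluster-level tests and learns the skeleton with error $\varepsilon$ on $\mathfrak G(n,d,2)$ makes at least*
$$(1-2\varepsilon)\,2^{(d-5)\lfloor (n-2)/(d-3)\rfloor}$$
*tests in expectation on some member of the class.*

For $d=6$ the exponent is $\lfloor(n-2)/3\rfloor$.

## 6 Conclusions

Under latent confounding, no method restricted to cluster-level tests has a polynomial guarantee like that of FCI+. For clusters of five variables and degree $d\ge d_0$, an error-free method can skip at most an $O(\log d/d)$ fraction of the elementary tests in the worst case and still identify the equivalence class. For the skeleton, with $d\le n/2$, the budget $T_n$ of exhaustive search can be reduced by a factor of order $n/d$ and no further.

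These are worst-case oracle bounds, and they are consistent with the savings on random graphs reported in [3]. The constant $d_0$ is large and has not been optimized. We do not know whether the sharp bounds hold for clusters of two to four variables. We also do not address the conjecture in [3] that the orientation rules of LC-CLOC are complete.

## A Proofs

### A.1 Supporting lemmas

The first lemma is the cluster form of a standard fact about minimal separators [13].

**Lemma A.1.** *Let $\mathcal S$ separate $\mathbf X$ and $\mathbf Y$. It still does so after removing either (a) all clusters later than both $\mathbf X$ and $\mathbf Y$ in a causal order, or (b) one cluster that has no child outside itself.*

*Proof.* Let $\mathcal D$ be the removed set. In both cases, no variable in $\mathcal D$ has a descendant in $\mathbf X$, $\mathbf Y$ or $\mathcal S\setminus\mathcal D$. Every vertex of a walk is an ancestor, possibly itself, of an endpoint or of a collider of the walk. So a walk from $\mathbf X$ to $\mathbf Y$ that is open given $\mathcal S\setminus\mathcal D$ avoids $\mathcal D$. It would then be open given $\mathcal S$. □

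**Lemma A.2 (Shortcuts).** *Suppose an open walk has a subwalk from $w$ to $w'$ with arrowheads at both ends. If $w\leftrightarrow w'$ is an edge, replacing the subwalk by this edge leaves an open walk. If $w=w'$, deleting the subwalk leaves an open walk.*

*Proof.* In the first case no remaining vertex changes its edge marks. In the second case we need only check the merged occurrence of $w$, and only when both occurrences were interior. If $w$ is conditioned on, both were colliders. The two outer edges then have arrowheads at $w$, and the merged occurrence is a collider. Otherwise both were non-colliders. The two outer edges then have tails at $w$, and the merged occurrence is a non-collider. □

In particular, a shortest open walk between two clusters has no probe in its interior.

**Lemma A.3 (Adversary bound).** *Let $\Sigma\subseteq\mathrm{Dep}(B)$. For each $\sigma\in\Sigma$, suppose that $G_\sigma$ has the same partition as $B$, satisfies $\mathrm{Dep}(G_\sigma)=\mathrm{Dep}(B)\setminus\{\sigma\}$, and requires a different output from $B$. An algorithm with error $\varepsilon$ on these graphs makes at least $(1-2\varepsilon)|\Sigma|$ tests in expectation on $B$.*

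*Proof.* Say that a test *exposes* $\sigma$ if its answers on $B$ and $G_\sigma$ differ. This happens exactly when $\sigma$ is the only elementary statement of the test that lies in $\mathrm{Dep}(B)$. Each test therefore exposes at most one $\sigma$.

Run the algorithm on $B$ and on $G_\sigma$ with the same random bits. The runs coincide unless the run on $B$ exposes $\sigma$. With probability at least $1-2\varepsilon$ both runs are correct, and then they differ. So $\sigma$ is exposed with probability at least $1-2\varepsilon$. Summing over $\Sigma$ proves the bound. □

### A.2 Proof of Theorem 2.3

Write $\mathbf X=\{x\}$ and $\mathbf Y=\{y\}$, and fix the order and walks of Definition 2.2. The walk $\omega_{\mathbf Y}$ shows that $\sigma\in\mathrm{Dep}(B)$. Neither $x$ nor $y$ is interior to any $\omega_{\mathbf A}$, since it would be a collider outside $\mathcal S^*$.

**Construction.** Take two disjoint copies of $B$. Write $v'$ and $v''$ for the copies of a variable or walk $v$, and put both copies of a variable in its original cluster. Then:

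- Delete $y'$.
- Move $x''$ into $\mathbf R$, and add the edge $x''\to x'$.
- To each $\mathbf A\notin\{\mathbf X,\mathbf Y,\mathbf R\}$, add a *bridge variable* $e_{\mathbf A}$. Its edges are $w'_{\mathbf A}\leftarrow e_{\mathbf A}\to w''_{\mathbf A}$ if $\mathbf A\in\mathcal S^*$, and $w'_{\mathbf A}\leftrightarrow e_{\mathbf A}\leftrightarrow w''_{\mathbf A}$ otherwise.

This defines $G_\sigma$, in which $\mathbf X=\{x'\}$ and $\mathbf Y=\{y''\}$. The cluster sizes are as claimed. Each new directed edge leaves a parentless variable and points to a later cluster. The copied edges at $x''$ are bidirected. Hence $G_\sigma$ is acyclic and the order is still causal.

**Step 1: $\sigma\notin\mathrm{Dep}(G_\sigma)$.** A walk from $x'$ to $y''$ passes through a bridge variable or uses the edge $x''\to x'$. Given $\mathcal S^*$, a bridge variable is a conditioned non-collider or an unconditioned collider. The edge $x''\to x'$ makes $x''$ an interior non-collider in $\mathbf R\in\mathcal S^*$. In either case the walk is blocked.

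**Step 2: every other dependence of $B$ survives.** Let $(\mathbf U,\mathbf W\mid\mathcal S)\in\mathrm{Dep}(B)\setminus\{\sigma\}$, and let $\omega$ be a shortest open walk witnessing it. Its interior avoids $x$ and $y$. If $\mathbf Y\notin\{\mathbf U,\mathbf W\}$, then $\omega'$ is a witness in $G_\sigma$. If $\mathbf X\notin\{\mathbf U,\mathbf W\}$, then $\omega''$ is a witness.

In the remaining case, $\omega$ runs from $x$ to $y$ and $\mathcal S\ne\mathcal S^*$. If $\mathbf R\notin\mathcal S$, the edge $x'\leftarrow x''$ followed by $\omega''$ is open.

If $\mathbf R\in\mathcal S$, let $\mathbf A$ be the last cluster on which $\mathcal S$ and $\mathcal S^*$ disagree. Then $\mathbf A\notin\{\mathbf X,\mathbf Y,\mathbf R\}$. Let $\pi$ be the part of $\omega_{\mathbf A}$ that follows its first edge. Walk backward along $\pi'$ from $x'$ to $w'_{\mathbf A}$, pass through $e_{\mathbf A}$, follow $\pi''$ to $x''$, and follow $\omega''$ to $y''$. This walk is open given $\mathcal S$:

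- The copies of interior vertices of $\omega_{\mathbf A}$ keep their edge marks. They lie in clusters later than $\mathbf A$, where $\mathcal S$ and $\mathcal S^*$ agree.
- The variable $e_{\mathbf A}$ does not block, because the two sets disagree on $\mathbf A$.
- The variable $x''$ is a collider in $\mathbf R\in\mathcal S$.
- The walk $\omega''$ is open.

**Step 3: no dependence is created.** Form $B^+$ from $B$ by adding the following new variables. Each $e_{\mathbf A}\in\mathbf A$ has one edge to $w_{\mathbf A}$, of the same type as in $G_\sigma$. The variable $x''\in\mathbf R$ has the edge $x''\to x$ and a bidirected edge to every neighbor of $x$ in $B$.

Map $x'$ to $x$, map the copies of each $v\ne x$ to $v$, and fix $x''$ and the bridge variables. This map from $G_\sigma$ to $B^+$ preserves clusters and edge marks, so it preserves open walks. It suffices to show $\mathrm{Dep}(B^+)\subseteq\mathrm{Dep}(B)$.

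Among open walks in $B^+$ witnessing a given dependence, choose one with the fewest occurrences of new variables. An interior occurrence of $e_{\mathbf A}$ lies in a subwalk $w_{\mathbf A},e_{\mathbf A},w_{\mathbf A}$, which Lemma A.2 deletes. If $e_{\mathbf A}$ is an endpoint, its edge can be replaced by the first edge of $\omega_{\mathbf A}$. So no bridge variable occurs.

Suppose $x''$ occurs, and take a maximal run of consecutive vertices in $\{x,x''\}$ that contains it. Any vertex immediately before or after the run is a neighbor of $x$ in $B$, attached to the run by a bidirected edge.

- If the run is interior, Definition 2.1 and Lemma A.2 remove it.
- Suppose the run begins the walk and is followed by $w$. If the walk starts at $x$, start it with $x\leftrightarrow w$ instead. If it starts at $x''$, start it with $\rho\leftrightarrow w$, or at $w$ itself if $w=\rho$. A run that ends the walk is symmetric.
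- If the run is the whole walk, its ends are $x$ and $x''$, and $x\leftrightarrow\rho$ replaces it.

Each case contradicts minimality. The walk therefore lies in $B$. □

### A.3 Proof of Lemma 3.2

Let $\mathbf U$ and $\mathbf W$ have positions $a$ and $b$ with $a\le b-4$, and suppose no edge joins them. We show that they are separated by
$$\mathcal S=\{\mathbf L_j: j\ge b-1,\ j\notin\{b,b+3\}\},$$
which contains neither of them.

Color the positions $b$, $b+3$ and $b+1,b+4,b+7,\dots$ blue, and all others red. Then $\mathbf U$ is red and $\mathbf W$ is blue. It suffices to show that no edge of an open walk between them changes color.

An (E2) edge stays at one position. The ends of an (E3) edge are unconditioned and childless, so neither can be interior. Such an edge would be the entire walk, which we have excluded.

Consider an (E1) edge from $\mathbf L_j$ to position $j+1$ or $j+3$. If $\mathbf L_j=\mathbf U$, both ends are red, since $j+3<b$. If $\mathbf L_j=\mathbf W$, both ends are blue. Otherwise the end in $\mathbf L_j$ is interior, and there are two cases.

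- The end is $p_j$. It is a non-collider, so $\mathbf L_j\notin\mathcal S$. Thus $j\le b-2$ or $j\in\{b,b+3\}$, and $j$ and $j+1$ have the same color.
- The end is $c_j$. It is a collider, so $\mathbf L_j\in\mathcal S$. Thus $j\in\{b-1,b+1,b+2\}$ or $j\ge b+4$, and $j$ and $j+3$ have the same color.

This proves the separation. Every skeleton neighbor of a cluster therefore lies within three positions of it or is joined to it by (E3). Seven consecutive positions contain at most seven track clusters, $q+r$ clusters of one site, and $3r$ exit relays. The (E3) edges contribute at most $4r$ neighbors. The total is at most $q+8r+7=d$. □

### A.4 Proof of Lemma 3.3

**Monitoring.** Let $\mathcal S$ be good for $i$. For each vertex $h$ in the active component of $i$, choose one relay $\rho_h$ in $\mathcal S$. Put $\mathbf R=\{\rho_i\}$. List the clusters in five groups, which gives a causal order:

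1. all probes other than $\mathbf X$, and all unchosen relays at sites;
2. the track clusters, by position;
3. the unchosen exit relays;
4. the chosen relays, by decreasing distance from $i$ in the active component;
5. $\mathbf X$.

For $j\le M$, let $\ell_j=c_j$ if $\mathbf L_j\in\mathcal S$, and $\ell_j=p_j$ otherwise. For $j>M$, let $\ell_j$ be the chosen relay at that exit. Define successors as follows.

- A variable in group 1 or 3 at position $j$ has successor $\ell_j$.
- For $j\le M$, the successor of $\ell_j$ is $\ell_{j+3}$ if $\ell_j=c_j$, and $\ell_{j+1}$ if $\ell_j=p_j$.
- For $h\ne i$, the successor of $\rho_h$ is $\rho_{h'}$ for an active neighbor $h'$ closer to $i$.
- The successor of $\rho_i$ is $x$.

Each successor lies in a later cluster and is reached by an edge with an arrowhead at the successor. Given $\mathbf A\notin\{\mathbf R,\mathbf X\}$, start at its variable, or at $\ell_j$ if $\mathbf A=\mathbf L_j$, and follow successors. The resulting walk ends with $\rho_i\leftrightarrow x$ and has at least two edges.

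An interior chosen relay or $c_j$ is conditioned on and is left by a bidirected edge, so it is a collider. Every other interior vertex is an unconditioned $p_j$ left by a tail. The walk is therefore open, and Definition 2.2 holds.

**Probability.** Vertices of $H$ are inactive independently with probability $2^{-r}$. A fixed vertex $h$ lies in at most $16^k$ connected sets of size $k$, because each is the vertex set of a walk from $h$ of length $2(k-1)$. If such a set is an active component and $k\le(N+3)/2$, then its outside neighbors, of which there are at least $ck$, are all inactive.

Hence the probability that $h$ is not in an active component with more than $(N+3)/2$ vertices is at most
$$2^{-r}+\sum_{k\ge1}(16\cdot2^{-cr})^k\le\frac1{64d}+\sum_{k\ge1}(4d)^{-k}\le\frac1d.$$
There is at most one component of that size. A union bound over site $i$ and the three exits completes the proof. □

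### A.5 Proof of Theorem 3.4

Let $B=B_{n,d}$. For each unordered pair of its $P$ probes, name one $\mathbf X$ and the other $\mathbf Y$. Consider the statements $\sigma=(\mathbf X,\mathbf Y\mid\mathcal S^*)$ with $\mathcal S^*$ good for the site of $\mathbf X$. By Lemma 3.3 there are at least $(1-4/d)2^{n-2}$ for each pair, and Theorem 2.3 supplies a graph $G_\sigma$ for each of them.

The skeleton of $G_\sigma$ is contained in that of $B$, and its clusters have at most five variables. By Lemma 3.2, all these graphs lie in $\mathfrak G(n,d,5)$ after padding. In each part below, Lemma A.3 turns a count of statements into the claimed bound.

**Parts 1 and 2.** Suppose $\mathcal S^*$ contains a probe $\mathbf Z$. Goodness depends only on relays, so $\mathbf X$ also monitors $\mathcal S^*\setminus\{\mathbf Z\}$. The statement $(\mathbf X,\mathbf Y\mid\mathcal S^*\setminus\{\mathbf Z\})$ therefore lies in $\mathrm{Dep}(B)$, and hence in $\mathrm{Dep}(G_\sigma)$. But $\mathcal S^*$ separates the pair in $G_\sigma$. Applying Lemma A.1(b) to any equivalent graph shows that $\mathbf Z$ is a definite cause for $G_\sigma$. It is not one for $B$, where it has no children.

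For $d_0$ large, at most a fraction $2^{-(P-2)}\le1/d$ of conditioning sets contain no probe. So at least $\binom P2(1-5/d)2^{n-2}$ statements change the set of definite causes, and with it the equivalence class. For a fixed probe $\mathbf Z$, at least $\binom{P-1}2(1-4/d)2^{n-3}$ statements have $\mathbf Z\in\mathcal S^*$. By (1), these counts are at least $(1-\delta)T_n$ and $(1-\delta)T_n/2$.

**Part 3.** Two probes at the same site are adjacent in $B$ and non-adjacent in each corresponding $G_\sigma$. The number of such pairs is at least
$$\lfloor P/q\rfloor\binom q2\ge\frac{(P-q)(q-1)}2.$$
Multiplying by $(1-4/d)2^{n-2}$ and using (1) gives at least $(1-\delta-d/n)\,dn\,2^{n-3}$ statements.

**The variable-level MAG.** Two variables are adjacent in the MAG exactly when an inducing path joins them [11]. Every interior vertex of such a path is a collider and an ancestor of an endpoint, so it has both an incoming arrowhead and a child. In $G_\sigma$, the only variables with both are $x''$ and copies of the $p_j$. Each variable is adjacent to $O(1)$ of these.

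Consecutive interior vertices of an inducing path are joined by a bidirected edge. Only one bidirected edge joins two of the variables just listed: it joins $x''$ to the $p''_j$ at the position of $\mathbf X$. So an inducing path has at most two interior vertices, and there are $O(1)$ choices for them once its first endpoint is fixed. Every variable has at most $5(d+1)$ neighbors, so there are $O(d)$ choices for the other endpoint. The same argument applies to $B$. All the MAGs used therefore have degree $O(d)$.

Finally, choose $\kappa$ to cover all the implied constants, and enlarge $d_0$ so that $\delta\le1/4$. □

### A.6 Proof of Theorem 4.1

A pair is declared non-adjacent only after a separator is found, and adjacent only after all sets are tried. The output is therefore correct.

We measure cost in *units* of $2^{n-2}$ tests. Each pair is processed once and costs at most one unit, so the adjacent pairs cost $m$ units.

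Fix a stage $t$, and let $\mathcal T^*$ consist of the last $t$ clusters of a causal order. If Step 2(c) deletes anything, the separator $\mathcal S$ is inclusion-minimal, because all likely sets and all smaller sets have failed. If $\mathcal T^*$ contains neither $\mathbf X$ nor $\mathbf Y$, then Lemma A.1(a) shows that $\mathcal S$ is disjoint from $\mathcal T^*$. So $\mathcal T^*$ is never deleted, and $\mathfrak T$ stays nonempty. We need three counts.

- **Unlikely separators.** Such a separator meets more than half of the members of $\mathfrak T$. At most a quarter of the members contain $\mathbf X$ or $\mathbf Y$, since neither is heavy. So more than a quarter are deleted. This happens at most $\log_{4/3}\binom nt\le t\log_{4/3}n$ times in stage $t$, for a total of $O(\log^3n)$ units over all stages.
- **Likely separators.** Each member of $\mathfrak T$ is disjoint from exactly $2^{n-t}$ sets of clusters. By double counting, at most $2^{n-t+1}$ sets are likely. A pair resolved by a likely set thus costs at most $8\cdot2^{-t}$ units.
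- **Pending pairs.** Each member of $\mathfrak T$ has $t$ clusters, so at most $8t$ clusters are heavy. When stage $t$ ends, every pending pair contains a heavy cluster. At most $8tn$ pairs then remain.

In the first stage $2^t\ge n$, so pairs resolved by likely sets cost at most $\binom n2\cdot8/n\le4n$ units. In the later stages they cost at most
$$\sum_{t\ge1}8(t+1)n\cdot8\cdot2^{-t}=192n$$
units. Step 3 costs at most $8n$ units. The total is at most $m+204n+O(\log^3n)$ units. □

### A.7 Proof of Theorem 5.1

Put $t=d-5$ and $k=\lfloor(n-2)/(t+2)\rfloor\ge1$. We use $2+k(t+2)$ clusters and leave any others isolated. Conditioning on isolated clusters has no effect, so we may omit them from all tests.

**Construction.** Level $0$ consists of $\mathbf A_0=\{a_0\}$ and $\bar{\mathbf A}_0=\{\bar a_0\}$. Each level $1\le j\le k$ consists of $\mathbf A_j=\{a_j,f_j\}$, $\bar{\mathbf A}_j=\{\bar a_j,\bar f_j\}$ and $t$ *rung clusters* of the form $\{z^\circ,z^\bullet\}$. The graph $B$ has the following edges for each level $j\ge1$:

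- $a_{j-1}\leftrightarrow a_j$, $\ \bar a_{j-1}\leftrightarrow\bar a_j$ and $f_j\leftrightarrow\bar f_j$;
- $a_{j-1}\leftarrow v\to\bar a_{j-1}$, where $v$ is $f_j$, $\bar f_j$ or any $z^\circ$ of level $j$;
- $a_{j-1}\leftrightarrow z^\bullet\leftrightarrow\bar a_{j-1}$ for each $z^\bullet$ of level $j$.

Listing the levels in decreasing order gives a causal order. Call $a_j$ and $\bar a_j$ *rail variables*, and their clusters *rail clusters*. Rail variables are childless, so none is interior to a walk that is open given $\emptyset$. It follows that the only possible skeleton neighbors of $\mathbf A_j$ are the other five rail clusters of levels $j-1,j,j+1$ and the $t$ rungs of level $j+1$. The same holds for $\bar{\mathbf A}_j$, and a rung has two neighbors. So $B$ has degree at most $d$. A rung of level $1$ makes $\mathbf A_0$ and $\bar{\mathbf A}_0$ adjacent.

For a set $\mathcal Q$ of rungs, form $G_{\mathcal Q}$ by deleting the edges at $z^\bullet$ in each rung of $\mathcal Q$, and the edges at $z^\circ$ in each other rung. Let $\mathcal S_{\mathcal Q}$ consist of $\mathcal Q$ and all rail clusters of positive level. We claim that
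$$\mathrm{Dep}(G_{\mathcal Q})=\mathrm{Dep}(B)\setminus\{(\mathbf A_0,\bar{\mathbf A}_0\mid\mathcal S_{\mathcal Q})\}.$$
There are $2^{kt}$ choices of $\mathcal Q$, so the claim and Lemma A.3 prove the theorem. Since $G_{\mathcal Q}$ is a subgraph of $B$, it has no new dependences.

**The pair at level 0.** Given $\mathcal S_{\mathcal Q}$, every rung blocks. A walk can enter $\{f_j,\bar f_j\}$ only through a tail at a conditioned variable. So no open walk passes from one rail to the other.

Given any other set, let $j$ be the lowest level on which it differs from $\mathcal S_{\mathcal Q}$. Follow one rail from $a_0$ to $a_{j-1}$, cross through a differing cluster of level $j$, and return along the other rail. This walk is open.

**Other pairs.** Let $(\mathbf U,\mathbf W\mid\mathcal S)\in\mathrm{Dep}(B)$, with $\mathbf U$ at level $i$ and $\mathbf W$ at level $j\ge\max(i,1)$. Two rail clusters of the same positive level are joined by an edge in $G_{\mathcal Q}$. So if $i=j$, we may assume that $\mathbf U$ is a rung. Put $s=i-1$ if $\mathbf U$ is a rung, and $s=i$ otherwise. Then $s\le j-1$.

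Call a rail variable *usable* if its cluster is $\mathbf U$ or belongs to $\mathcal S$. Some rail variable of level $s$ is usable. This is clear if $\mathbf U$ is a rail cluster. Otherwise, take the second vertex of an open walk from $\mathbf U$ to $\mathbf W$ in $B$.

Let *block $l$* consist of $a_l$, $\bar a_l$ and the non-rail variables of level $l+1$. Only the edges $a_l\leftrightarrow a_{l+1}$ and $\bar a_l\leftrightarrow\bar a_{l+1}$ join different blocks. The cluster $\mathbf U$ lies in blocks at most $s$, and $\mathbf W$ lies in blocks at least $j-1$. For each $s\le l<j-1$, the open walk in $B$ therefore uses one of these two edges, and both ends of that edge are usable.

We now build an open walk in $G_{\mathcal Q}$. Start at the rail variable of $\mathbf U$, or, if $\mathbf U$ is a rung, step from it to a usable rail variable of level $s$. Suppose we have reached a usable variable of level $l<j-1$, say $a_l$. If $a_{l+1}$ is usable, step to it. Otherwise $\mathbf A_{l+1}\notin\mathcal S$, and both $\bar a_l$ and $\bar a_{l+1}$ are usable, so continue by
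$$a_l\leftarrow f_{l+1}\to\bar a_l\leftrightarrow\bar a_{l+1}.$$
On reaching level $j-1$, step to $\mathbf W$, which has edges to both rail variables of that level. Every interior rail variable of this walk is a conditioned collider, and every other interior variable is an unconditioned non-collider. The walk is open, which proves the claim. □
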